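# A PROJECTION METHOD OF POLYLOGARITHMIC COMPLEXITY FOR MONOTONE VARIATIONAL INEQUALITIES ON BOXES UNDER A PRINCIPAL GAP CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract:** The classical linear rates of projection methods depend on error bound constants, which can be made arbitrarily bad by changing the constant term of the problem. We remove this dependence for variational inequalities on boxes and, more generally, for inclusions with a separable maximal monotone term. The mapping is assumed to be monotone and continuously differentiable on $\Re^n$, and the nonzero singular values of all principal submatrices of its Jacobians are assumed to lie in a known interval $[L/\kappa,L]$. Every monotone affine mapping has such an interval. Our method reduces the residual to $\varepsilon$ times the initial distance from the solution set with $O(\kappa^2\log(1/\varepsilon)\log(\kappa/\varepsilon))$ function evaluations, projections or resolvents, and products with one fixed Jacobian or its transpose. For affine problems with a bisymmetric matrix, $\kappa^2$ is replaced by $\kappa$. For methods of linear span type, neither this factor $\kappa$ nor, with general separable terms, the square of the logarithm can be removed.

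**Key words:** *variational inequality, linear complementarity problem, projection method, condition number, iteration complexity*

**Mathematics Subject Classification:** *90C33, 90C25, 90C60*

## 1 Introduction

Let $\Omega\subset\Re^n$ be a box, that is, a product of nonempty closed intervals, and let $F:\Re^n\to\Re^n$ be monotone. We consider the variational inequality

$$u^*\in\Omega,\qquad (u-u^*)^TF(u^*)\ge 0,\qquad \forall\,u\in\Omega. \tag{1.1}$$

It is a special case of the inclusion

$$0\in F(u^*)+G(u^*),\qquad G(u)=G_1(u_1)\times\cdots\times G_n(u_n), \tag{1.2}$$

where each $G_i$ is a maximal monotone operator on $\Re$. We write $P_\beta=(\mathrm{Id}+\beta G)^{-1}$. For (1.1), $G$ is the normal cone mapping of $\Omega$ and $P_\beta$ is the projection on $\Omega$. The solution set $\Omega^*$ is supposed to be nonempty, and $F$ is subject to the following condition.

**Principal gap condition.** *$F$ is monotone and continuously differentiable on $\Re^n$. There are $L>0$ and $\kappa\ge1$ such that, for every $u$, the nonzero singular values of every principal submatrix of $F'(u)$ lie in $[L/\kappa,L]$.*

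Singular submatrices are allowed, and no symmetry is required. Every monotone affine mapping $F(u)=Mu+q$ satisfies the condition, with $\kappa$ depending on $M$ alone. Thus all solvable monotone linear complementarity problems are covered. So are the nonlinear structured problems of Section 7, which in general are not optimality conditions of a minimization problem. Accuracy is measured by the residual

$$e(u)=u-P_{1/(2L)}\Big[u-\frac1{2L}F(u)\Big].$$

For general monotone problems in high dimension, first-order methods need at least order $1/\varepsilon$ iterations to reach accuracy $\varepsilon$, even for linear equations [14]. For affine and certain composite problems on polyhedra, projection methods converge linearly [5, 9, 18]. The rate is governed by an error bound constant which is not controlled by $F'$. For example, if $\Omega=[0,1]$ and $F\equiv\delta>0$, the point $u=1$ has residual $O(\delta)$ and distance $1$ from the solution. In linear programming, this dependence on the data enters the rates of primal-dual methods [2] and causes long slow phases [13].

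Complexity bounds governed by the matrix alone have a long history in optimization. They were obtained for linear programs by Tardos [17] and by Vavasis and Ye [20], and for separable convex programs by Hochbaum and Shanthikumar [11]. These algorithms solve linear systems or linear programs as subproblems. The closest earlier work is that of Cole, Hertrich, Tao and Végh [7]. They gave a first-order method for linear programming whose iteration count is polynomial in the dimensions, cubic in a circuit imbalance measure and cubic in $\log(1/\varepsilon)$. It relies on the objective function and on linear programming duality. We know of no first-order bound of this kind for general monotone complementarity problems or for nonlinear variational inequalities.

Our aim is to prove such a bound. By an *operation* we mean an evaluation of $F$, an evaluation of some $P_\beta$, or a product of a vector with $M=F'(x^0)$ or $M^T$, in exact arithmetic. Given $L$, $\kappa$ and a starting point $x^0$, our method finds a point $x$ with $\|e(x)\|\le\varepsilon\,\mathrm{dist}(x^0,\Omega^*)$ in

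$$O\big(\kappa^2\log(1/\varepsilon)\log(\kappa/\varepsilon)\big) \tag{1.3}$$

operations (Theorem 5.3). The implied constant is absolute. Hence the bound does not depend on $G$ or on the constant term of $F$, and it depends on $n$ only through $\kappa$, which may of course be large. If $F$ is affine and $M$ is bisymmetric, as in convex quadratic programs and convex-concave quadratic games, then $\kappa^2$ is replaced by $\kappa$.

The starting point is the framework of He and Xu [10]. It attaches to an iterate $u$ a test vector and two descent directions $d_1$ and $d_2$, which are used with a common step size. We give the two directions different tasks. The direction $d_1$, with a constant step, takes care of the nonlinearity of $F$. The direction $d_2$ is used with geometrically decreasing steps, while the test vector becomes an independent variable with geometrically increasing steps. In this way a proximal step of any large length $\lambda$ is approximated at a cost proportional to $\log\lambda$.

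Several tools are borrowed. The basic step of Section 4 is a primal-dual step as in [6, 8]. Its moving center is a single-loop form of the recursive regularization of [1, 12]. Sign-conformal vectors are standard in monotropic programming and in proximity theorems [7, 11, 16]. The outer loop is an inexact proximal point method [15].

The paper is organized as follows. Section 2 collects facts on proximal points and principal submatrices. Section 3 proves an error bound whose constant depends only on $\kappa$. Sections 4 and 5 give the methods for affine and nonlinear problems. Section 6 contains a comparison with [7] and the lower bounds. Section 7 treats structured variational inequalities, and Section 8 concludes.

The Euclidean and spectral norms are denoted by $\|\cdot\|$. For index sets $I$ and $J$, $M_{IJ}$ is the corresponding submatrix, and vectors in $\Re^I$ are extended by zeros. A matrix $M$ is monotone if $S=(M+M^T)/2$ is positive semidefinite, and then $\|w\|_S^2=w^TSw$.

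## 2 Some Preliminaries

Dividing $F$ and $G$ by $2L$ changes neither $\Omega^*$ nor $e(u)$. In Sections 2–5 we therefore take $L=1/2$ and put $\chi=2\kappa\ge2$. The nonzero singular values in the principal gap condition then lie in $[1/\chi,1/2]$, and $e(u)=u-P_1[u-F(u)]$. We shall use the identity

$$2(s-s')^T(t-t')=\|s-t'\|^2-\|s'-t'\|^2-\|s-t\|^2+\|s'-t\|^2. \tag{2.1}$$

### 2.1 Proximal Points

For $x\in\Re^n$ and $\nu>0$, let $z(x,\nu)$ be the unique solution of

$$0\in F(z)+G(z)+\nu(z-x). \tag{2.2}$$

**Lemma 2.1.** *Let $r\in F(w)+G(w)$. Then*

$$\|x-z(x,\nu)\|\le\|x-w\|+\|r\|/\nu,\qquad \|e(x)\|\le\tfrac52\|x-w\|+\|r\|. \tag{2.3}$$

*Moreover, $\|x-z(x,\mu)\|\le\|x-z(x,\nu)\|$ for $\mu\ge\nu$.*

*Proof.* Put $d=x-z(x,\nu)$, $c=x-w$ and $s=r/\nu$. Monotonicity gives $(d-s)^T(c-d)\ge0$, that is, $\|2d-c-s\|\le\|c-s\|$. Hence

$$2\|d\|\le\|c+s\|+\|c-s\|,$$

which proves the first inequality. Apply the same estimate with $\mu$ in place of $\nu$, with $w=z(x,\nu)$ and with $r=\nu(x-w)$. Then $s=(\nu/\mu)c$, and the last assertion follows. The bound on $e(x)$ holds because $w=P_1[w-F(w)+r]$ and $P_1$ is nonexpansive. □

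### 2.2 Principal Submatrices of Monotone Matrices

In this subsection $M$ is any Jacobian of $F$. Since $S$ is positive semidefinite,

$$w^TMw=0\quad\Longrightarrow\quad Sw=0\ \text{ and }\ M^Tw=-Mw. \tag{2.4}$$

This applies to every $w\in\ker M_{II}$. Consequently $\ker M_{II}=\ker M_{II}^T$, and the orthogonal complement of this kernel in $\Re^I$ is invariant under $M_{II}$.

**Lemma 2.2.** *If $J\subset I$ and $M_{IJ}$ is injective, then $\|w\|\le\chi\|(Mw)_I\|$ for all $w\in\Re^J$.*

*Proof.* Let $Z=\ker M_{JJ}$. The map $w\mapsto(Mw)_{I\setminus J}$ is injective on $Z$. Choose $E\subset I\setminus J$ such that $w\mapsto(Mw)_E$ is a bijection from $Z$ to $\Re^E$, and put $H=J\cup E$.

Let $h\in\ker M_{HH}$. By (2.4), every $w\in Z$ satisfies

$$0=w^TMh=-(Mw)^Th=-(Mw)_E^Th_E .$$

Thus $h_E=0$. It follows that $h\in Z$ and $(Mh)_E=0$, so $h=0$. Therefore $M_{HH}$ is nonsingular, and $\|w\|\le\chi\|(Mw)_H\|\le\chi\|(Mw)_I\|$ for $w\in\Re^J$. □

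The proof of the next lemma uses a convex hull property of the kind known for weighted least squares [4].

**Lemma 2.3.** *Let $\Pi$ be an orthogonal projector which annihilates $\ker M_{II}$ for every $I$. Suppose that $\nu>0$ and*

$$Mw+\nu w+y=g,\qquad w_iy_i\ge0\quad(i=1,\dots,n).$$

*Then $\|\Pi w\|\le\chi\|g\|$. If $g=\Pi g$, then $\|w\|\le\chi\|g\|$.*

*Proof.* Choose $t_i\in[0,1]$ with $(1-t_i)y_i=t_iw_i$. Then $w$ solves

$$(1-t_i)(Mw+\nu w-g)_i+t_iw_i=0,\qquad i=1,\dots,n.$$

This system is nonsingular for every $t\in[0,1]^n$, because a solution $h$ of the homogeneous system has $h^T(Mh+\nu h)\le0$.

Fix all parameters except $t_i$. By Cramer's rule, the solution is an affine vector function of $t_i$ divided by a nonvanishing affine scalar function. It therefore lies on the segment between its values at $t_i=0$ and $t_i=1$. Repeating this for each $i$, we see that $w$ is a convex combination of the vectors $R_Ig$, where $R_I$ is $(M_{II}+\nu\,\mathrm{Id})^{-1}$ extended by zeros.

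On $\ker M_{II}$ the map $R_I$ is multiplication by $1/\nu$. On the orthogonal complement its norm is at most $\chi$, since $\|M_{II}h+\nu h\|\ge\|M_{II}h\|$. Hence $\|\Pi R_I\|\le\chi$ and $\|R_I\Pi\|\le\chi$, and both assertions follow. □

### 2.3 Rigidity of the Mapping

Let $\mathcal K$ be the span of all the spaces $\ker F'(u)_{II}$, over all $u$ and $I$. From now on $\Pi$ is the orthogonal projector on $\mathcal K^\perp$. It is used only in the analysis. The principal gap condition forces $F$ to be affine along $\mathcal K$.

**Lemma 2.4.** *For all $u,u'\in\Re^n$ we have $F'(u)-F'(u')=\Pi\,(F'(u)-F'(u'))\,\Pi$.*

*Proof.* Fix $u^0$, $I$ and $w\in\ker F'(u^0)_{II}$. It suffices to show that $F'(u)w$ and $F'(u)^Tw$ do not depend on $u$.

The singular values of $F'(u)_{II}$ are continuous in $u$ and avoid $(0,1/\chi)$. Hence the monotone map $f(s)=F(u^0+s)_I$, $s\in\Re^I$, has constant rank. The level set $Z=f^{-1}(f(0))$ is therefore a closed $C^1$ submanifold whose tangent space at $0$ is $\ker F'(u^0)_{II}$. It is also convex, as a level set of a continuous monotone map. So it has the dimension of its affine hull, and it is both open and closed in that hull. Thus $Z=\ker F'(u^0)_{II}$.

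It follows that $c(t)=F(u^0+tw)-F(u^0)$ vanishes on $I$ for all real $t$. In particular $w^Tc(t)=0$. Monotonicity at the points $u$ and $u^0+tw$ gives

$$(F(u)-F(u^0))^T(u-u^0)-t\,w^T(F(u)-F(u^0))-c(t)^T(u-u^0)\ge0 .$$

The vectors $c(t)/t$ are bounded. Let $c_\pm$ be cluster points as $t\to\pm\infty$. Dividing by $|t|$ and passing to the limit, we get

$$-c_-^T(u-u^0)\le w^T(F(u)-F(u^0))\le-c_+^T(u-u^0),\qquad\forall\,u.$$

Hence $c_+=c_-$ and $w^TF$ is affine, so $F'(u)^Tw$ is constant. Then $w^TF'(u)w=w^TF'(u^0)w=0$, and (2.4) shows that $F'(u)w=-F'(u)^Tw$ is constant too. □

## 3 Twin Pairs and Their Error Bound

In this section and the next, $F(u)=Mu+q$. The second direction of [10, Section 6.1] is

$$d_2(u,v)=F(u)+M^T(u-v),$$

where $v$ is the test vector of $u$. It is the gradient with respect to $u$ of the convex-concave function $(u-v)^TF(u)$. We fix $x\in\Re^n$ and $\nu>0$, and write $z=z(x,\nu)$ and $r=\nu(x-z)\in F(z)+G(z)$.

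**Definition 3.1.** A pair $(u,v)$ is a *twin pair with defect $p$* if

$$p\in d_2(u,v)+G(u),\qquad 0\in F(u)+G(v)+\nu(v-x). \tag{3.1}$$

An error of size $\delta$ in (2.2) may move its solution by $\delta/\nu$. We shall see that the effect of the defect on $v$ can be bounded without any factor $1/\nu$.

For a twin pair put $a=u-z$, $b=v-z$ and $\hat p=p-r$. Subtracting the inclusion for $z$ from (3.1), we obtain

$$\hat p=Ma+M^T(a-b)+y,\qquad -\nu b=Ma+y', \tag{3.2}$$

where $y$ and $y'$ are the differences of the corresponding elements of $G$. Because $G$ is separable,

$$a_iy_i\ge0,\qquad b_iy_i'\ge0,\qquad(a_i-b_i)(y_i-y_i')\ge0,\qquad i=1,\dots,n. \tag{3.3}$$

Define

$$\varphi=a^T\hat p+(a-b)^T(\hat p+\nu b). \tag{3.4}$$

**Lemma 3.2.** *Every twin pair satisfies $a^T\hat p\ge0$ and*

$$2\|a\|_S^2+\|a-b\|_S^2+\sum_i|b_iy_i|\le\varphi. \tag{3.5}$$

*Proof.* From (3.2) we have

$$\begin{aligned}a^T\hat p&=2\|a\|_S^2+\nu\|b\|^2+a^Ty+b^Ty',\\ (a-b)^T(\hat p+\nu b)&=\|a-b\|_S^2+(a-b)^T(y-y').\end{aligned}$$

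By (3.3), the three points $(0,0)$, $(a_i,y_i)$ and $(b_i,y_i')$ are totally ordered componentwise. The smallest axis-parallel rectangle containing them has two of them as opposite corners, so its area is one of the three products in (3.3). Its sides are at least $|b_i|$ and $|y_i|$. Adding the two identities now gives (3.5). □

We write $w\preceq b$, and say that $w$ conforms to $b$, if each $w_i$ is a nonnegative multiple of $b_i$.

**Lemma 3.3.** *If $Sw=0$, $w\preceq b$ and $-Mw\preceq y$, then $w=0$.*

*Proof.* Since $M^Tw=-Mw$, (3.2) and (3.3) give

$$-\nu\,w^Tb=(-Mw)^Ta+w^Ty'\ge0.$$

On the other hand, $w^Tb>0$ for every nonzero $w\preceq b$. □

The monotone matrix $M$ is called *bisymmetric* if, after a permutation of the coordinates,

$$M=\begin{pmatrix}S_1&-A^T\\A&S_2\end{pmatrix}\qquad\text{with }S_1,S_2\text{ symmetric}.$$

**Theorem 3.4.** *With $\omega=\chi^2$, every twin pair satisfies*

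$$\|v-z\|\le\omega\|\hat p\|+2\sqrt{\omega\varphi}. \tag{3.6}$$

*If $M$ is bisymmetric, then (3.6) also holds with $\omega=\chi$.*

*Proof.* We begin with the general case. Let $B=\{i:|b_i|\ge|y_i|\}$. Let $\bar b$ equal $b$ on $B$ and vanish elsewhere. Let $\bar y$ vanish on $B$ and equal $y$ elsewhere. Then

$$\|b-\bar b\|^2+\|y-\bar y\|^2=\sum_i\min\{b_i^2,y_i^2\}\le\sum_i|b_iy_i|. \tag{3.7}$$

Put $g=M\bar b+\bar y$ and consider the polyhedron

$$\mathcal P=\{w:\ w\preceq\bar b,\ \ g-Mw\preceq\bar y\},$$

which contains $\bar b$. If $w$ is a recession direction, then $w\preceq\bar b$ and $-Mw\preceq\bar y$. These two vectors have disjoint supports, so $Sw=0$ by (2.4), and $w=0$ by Lemma 3.3. Thus $\mathcal P$ is bounded.

Let $w$ be a vertex of $\mathcal P$, let $J$ be its support, and let $I=\{i:(Mw)_i=g_i\}$. Then $J\subset B\subset I$. Moreover $M_{IJ}$ is injective, since otherwise $w$ could be moved in both directions along a kernel vector without leaving $\mathcal P$. Lemma 2.2 gives $\|w\|\le\chi\|g\|$. By convexity, $\|\bar b\|\le\chi\|g\|$.

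By (3.2) we have $Mb+y=\hat p-2S(a-b)$. Using $\|S\|\le\|M\|\le\frac12$ and $\chi\ge2$, we get

$$\|b\|\le\chi\|g\|+\|b-\bar b\|\le\chi\Big(\|\hat p\|+\sqrt2\,\|a-b\|_S+\|b-\bar b\|+\|y-\bar y\|\Big).$$

By the Cauchy–Schwarz inequality, (3.7) and (3.5), the last three terms in the bracket add up to at most $2\sqrt\varphi$. This proves (3.6) with $\omega=\chi^2$.

Now let $M$ be bisymmetric. Put $K=M-S$, $\xi=2a-b$ and $g=\hat p-S\xi$. Then (3.2) reads $g=Kb+y$. The polyhedron

$$\{w:\ w\preceq b,\ \ g-Kw\preceq y,\ \ Sw=Sb\}$$

contains $b$, and it is bounded by Lemma 3.3. Let $w$ be a vertex with support $J$, and let $I=\{i:(Kw)_i=g_i\}$. Then

$$h\in\Re^J,\quad(Kh)_I=0,\quad Sh=0\qquad\Longrightarrow\qquad h=0. \tag{3.8}$$

Denote the parts of vectors and index sets in the two blocks by the subscripts $(1)$ and $(2)$, and put $H=J_{(1)}\cup I_{(2)}$. If $h\in\ker M_{HH}$, then $Sh=0$, and $h_{(1)}$ satisfies the hypotheses of (3.8). Hence $h_{(1)}=0$, so $w_{(1)}$ is orthogonal to $\ker M_{HH}$. There is therefore $\zeta\in\Re^H$ with

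$$M_{HH}^T\zeta=w_{(1)},\qquad\|\zeta\|\le\chi\|w_{(1)}\|,\qquad\|\zeta\|_S^2=\zeta^Tw_{(1)}\le\chi\|w_{(1)}\|^2 .$$

We have $Sw_{(1)}=Sb_{(1)}$, and $Kw_{(1)}$ agrees with $g$ on $I_{(2)}$. Thus

$$\|w_{(1)}\|^2=\zeta^TMw_{(1)}=\zeta^T\hat p_{(2)}+\zeta^TS(b_{(1)}-\xi_{(2)}),$$

and consequently

$$\|w_{(1)}\|\le\chi\|\hat p_{(2)}\|+\sqrt\chi\,\big(\|b_{(1)}\|_S^2+\|\xi_{(2)}\|_S^2\big)^{1/2}.$$

The same estimate holds with the blocks exchanged. Minkowski's inequality then gives

$$\|w\|\le\chi\|\hat p\|+\sqrt\chi\,(\|b\|_S^2+\|\xi\|_S^2)^{1/2},$$

and by convexity $\|b\|$ obeys the same bound. Finally, $\|b\|_S^2+\|\xi\|_S^2=2\|a\|_S^2+2\|a-b\|_S^2\le2\varphi$. □

## 4 The Twin Method for Affine Problems

Theorem 3.4 tolerates a moderate error in the first inclusion of (3.1), but none in the second. The following iteration is unbalanced in the same way.

**The Twin Method**

Given $x\in\Re^n$, an integer $N\ge8$ and $0<\nu\le1/N$, put

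$$\theta=1-1/N,\qquad\beta_k=\theta^{-k},\qquad T=\lceil N\ln(1/\nu)\rceil,\qquad u^0=w^0=c^0=x.$$

For $k=1,\dots,T$ compute

$$v^k=P_{\beta_k/(1+\nu\beta_k)}\Big[\frac{w^{k-1}+\nu\beta_kx-\beta_kF(u^{k-1})}{1+\nu\beta_k}\Big], \tag{4.1a}$$

$$u^k=P_{1/\beta_k}\big[\theta^2u^{k-1}+(1-\theta^2)c^{k-1}-\beta_k^{-1}d_2(u^{k-1},v^k)\big], \tag{4.1b}$$

$$w^k=v^k-\beta_kM(u^k-u^{k-1}),\qquad c^k=\theta c^{k-1}+(1-\theta)u^k. \tag{4.1c}$$

Return $\bar v=\sum_{k=1}^T\beta_kv^k\big/\sum_{k=1}^T\beta_k$.

Each iteration needs two resolvents, one product with $M$ and one with $M^T$.

We compare the iterates with a twin pair which is determined at the end of the run. The affine map $(u,v)\mapsto(d_2(u,v),F(u))$ is monotone, since the symmetric part of its matrix is $\mathrm{diag}(2S,0)$. Hence there is exactly one twin pair $(\hat u,\hat v)$ whose defect is

$$p=(1-\theta^2)\beta_{T+1}(c^T-\hat u). \tag{4.2}$$

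Indeed, (3.1) and (4.2) together form a strongly monotone inclusion with a maximal monotone operator.

**Lemma 4.1.** *The iterates satisfy*

$$2\nu\sum_{k=1}^T\beta_k\|v^k-\hat v\|^2+\frac{N^2}3\|p\|^2+\|x-\hat u\|^2\le2Np^T(x-\hat u)+\|x-\hat v\|^2. \tag{4.3}$$

*Proof.* Put

$$s^k=\theta^2u^{k-1}+(1-\theta^2)c^{k-1},\qquad\delta^k=u^k-u^{k-1},$$

$$U^k=\beta_k(u^k-\hat u),\qquad Q^k=(1-\theta^2)\beta_{k+1}(c^k-\hat u).$$

By (4.1),

$$\begin{aligned}\beta_k(s^k-u^k)+2S\delta^k&\in d_2(u^k,v^k)+G(u^k),\\ \beta_k^{-1}(w^{k-1}-w^k)&\in F(u^k)+G(v^k)+\nu(v^k-x).\end{aligned}$$

Comparing these inclusions with (3.1) for $(\hat u,\hat v)$, we get

$$\big(\beta_k(s^k-u^k)+2S\delta^k-p\big)^T(u^k-\hat u)+\beta_k^{-1}(w^{k-1}-w^k)^T(v^k-\hat v)\ge2\|u^k-\hat u\|_S^2+\nu\|v^k-\hat v\|^2 .$$

We multiply by $2\beta_k$ and use three relations. First,

$$2(S\delta^k)^T(u^k-\hat u)-2\|u^k-\hat u\|_S^2\le\tfrac12\|\delta^k\|_S^2\le\tfrac14\|\delta^k\|^2.$$

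Second, by (2.1) and (4.1c),

$$2(w^{k-1}-w^k)^T(v^k-\hat v)\le\|w^{k-1}-\hat v\|^2-\|w^k-\hat v\|^2+\tfrac14\beta_k^2\|\delta^k\|^2.$$

Third, since $\theta\beta_k=\beta_{k-1}$,

$$2\beta_k(s^k-u^k)^TU^k=\|U^{k-1}\|^2-(2-\theta^2)\|U^k\|^2-\theta^2\beta_k^2\|\delta^k\|^2+2(Q^{k-1})^TU^k .$$

The total coefficient of $\|\delta^k\|^2$ is $\frac12\beta_k+\frac14\beta_k^2-\theta^2\beta_k^2$. It is nonpositive, because $\beta_k\ge1$ and $\theta^2\ge\frac34$. Therefore

$$\begin{aligned}2\nu\beta_k\|v^k-\hat v\|^2\le{}&\|U^{k-1}\|^2-\|U^k\|^2+\|w^{k-1}-\hat v\|^2-\|w^k-\hat v\|^2\\&+2(Q^{k-1}-p)^TU^k.\end{aligned} \tag{4.4}$$

Let $\eta=(1+\theta)/(\theta N^2)$. The update of $c^k$ gives $Q^k=Q^{k-1}+\eta U^k$, and hence

$$2(Q^{k-1}-p)^TU^k\le\eta^{-1}\big(\|Q^k-p\|^2-\|Q^{k-1}-p\|^2\big).$$

Moreover $Q^T=p$, $U^0=x-\hat u$ and $Q^0=\eta NU^0$. Summing (4.4) over $k$, we obtain

$$2\nu\sum_{k=1}^T\beta_k\|v^k-\hat v\|^2\le\|U^0\|^2+\|x-\hat v\|^2-\eta^{-1}\|p-\eta NU^0\|^2 .$$

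Expanding the last square and using $2\le\eta N^2\le3$ gives (4.3). □

**Theorem 4.2.** *Let $F$ be affine, let $\omega$ be as in Theorem 3.4, and let $N\ge5\cdot10^4\,\omega$. Then, for every $x$ and every $0<\nu\le1/N$, the output of the twin method satisfies*

$$\|\bar v-z(x,\nu)\|\le\tfrac18\|x-z(x,\nu)\|. \tag{4.5}$$

*Proof.* We use the notation of Section 3 for the pair $(\hat u,\hat v)$. Put $\rho=\|x-z\|$ and $R=\rho+\|b\|$, so that $\|x-\hat v\|\le R$. Since $a=(x-z)-(x-\hat u)$, we have

$$-r^Ta=\nu(x-z)^T(x-\hat u)-\nu\rho^2\le\tfrac\nu4\|x-\hat u\|^2 .$$

Together with $a^T\hat p\ge0$ and $N\nu\le1$, this gives

$$2Np^T(x-\hat u)=2N\big(p^T(x-z)-a^T\hat p-r^Ta\big)\le\frac{N^2}6\|p\|^2+6\rho^2+\frac12\|x-\hat u\|^2 .$$

Substituting in (4.3), we get

$$2\nu\sum_{k=1}^T\beta_k\|v^k-\hat v\|^2+\frac{N^2}6\|p\|^2+\frac12\|x-\hat u\|^2\le7R^2. \tag{4.6}$$

It follows that

$$\|\hat p\|\le8R/N,\qquad\|a\|\le5R,\qquad\|a-b\|\le5R.$$

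Since also $\nu\|b\|\le R/N$, (3.4) gives $\varphi\le85R^2/N$. Theorem 3.4 now yields

$$\|b\|\le\Big(\frac{8\omega}N+2\sqrt{\frac{85\,\omega}N}\Big)R\le\frac R{11}.$$

Hence $\|b\|\le\rho/10$ and $R\le1.1\rho$.

By the choice of $T$, we have $\nu\sum_k\beta_k=\nu N(\theta^{-T}-1)\ge N-1$. So (4.6) and convexity give

$$\|\bar v-\hat v\|^2\le\frac{7R^2}{2(N-1)}\le\Big(\frac\rho{40}\Big)^2 .$$

Thus $\|\bar v-z\|\le\rho/40+\rho/10=\rho/8$. □

No attempt has been made to optimize the numerical constants.

## 5 The Prediction-Correction Method for Nonlinear Problems

We return to a general $F$ satisfying the principal gap condition. Fix $x^0$ and $M=F'(x^0)$. Let $\omega=\chi$ if $F$ is affine with $M$ bisymmetric, and let $\omega=\chi^2$ otherwise. Put

$$N=\lceil5\cdot10^4\,\omega\rceil,\qquad\mu=\frac1{20\chi^2},\qquad m=\Big\lceil\frac4\mu\ln(20\chi)\Big\rceil .$$

**The Prediction-Correction Step**

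Given $x$ and $0<\nu\le1/N$, compute $x^+$ as follows.

1. *Prediction.* Let $F_\mu(u)=F(u)+\mu(u-x)$. Starting from $u=x$, repeat $m$ times

$$\tilde u=P_{1/2}\big[u-\tfrac12F_\mu(u)\big],\qquad d_1=u-\tilde u-\tfrac12\big(F_\mu(u)-F_\mu(\tilde u)\big),\qquad u\leftarrow u-d_1. \tag{5.1}$$

   Call the result $\tilde x$.

2. *Correction.* Let $x^+$ be the output of the twin method with data $x$, $N$, $\nu$ for the affine mapping $\tilde F(u)=F(\tilde x)+M(u-\tilde x)$.

If $F$ is affine, then $\tilde F=F$ and the prediction is omitted. The vector $d_1$ is the first direction of [10, Section 6.2], and (5.1) is Tseng's method [19]. The predictor $\tilde x$ may be far from $z(x,\nu)$. However, it is close in the directions in which $F$ can be nonlinear.

**Lemma 5.1.** *Let $\nu\le\mu$, $z=z(x,\nu)$ and $\rho=\|x-z\|$. Then $\|\Pi(\tilde x-z)\|\le\rho/(10\chi)$.*

*Proof.* Let $z_\mu=z(x,\mu)$. By Lemma 2.1, $\|x-z_\mu\|\le\rho$. In (5.1) we have $2d_1\in F_\mu(\tilde u)+G(\tilde u)$, so that $2d_1^T(\tilde u-z_\mu)\ge\mu\|\tilde u-z_\mu\|^2$. Since $F_\mu$ is $1$-Lipschitz, (2.1) gives

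$$\|u-d_1-z_\mu\|^2\le\|u-z_\mu\|^2-\tfrac34\|u-\tilde u\|^2-\mu\|\tilde u-z_\mu\|^2\le\big(1-\tfrac\mu2\big)\|u-z_\mu\|^2 .$$

Consequently,

$$\|\tilde x-z_\mu\|\le e^{-\mu m/4}\rho\le\rho/(20\chi). \tag{5.2}$$

Next put $g=(\mu-\nu)(x-z_\mu)$. For $0\le t\le1$, let $\zeta(t)$ solve

$$tg\in F(\zeta)+G(\zeta)+\nu(\zeta-x).$$

This curve joins $z$ to $z_\mu$, and it is Lipschitz by strong monotonicity. For fixed $t$ and $t'\to t$, the increment $w=\zeta(t')-\zeta(t)$ satisfies

$$F'(\zeta(t))w+\nu w+y=(t'-t)g+o(|t'-t|)$$

for some $y$ with $w_iy_i\ge0$ for all $i$. By Lemma 2.3, the speed of $\Pi\zeta(t)$ is at most $\chi\|g\|$. Hence $\|\Pi(z_\mu-z)\|\le\chi\mu\rho=\rho/(20\chi)$. Combining this with (5.2) proves the lemma. □

**Lemma 5.2.** *The prediction-correction step satisfies $\|x^+-z(x,\nu)\|\le\frac14\|x-z(x,\nu)\|$.*

*Proof.* For affine $F$ this follows from Theorem 4.2. Otherwise $\nu\le1/N\le\mu$. Let $z$ and $\rho$ be as in Lemma 5.1, and let $z'$ solve (2.2) with $\tilde F$ in place of $F$. Then $w=z'-z$ satisfies

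$$Mw+\nu w+y=g:=F(z)-\tilde F(z)=\int_0^1\big(F'(\tilde x+t(z-\tilde x))-M\big)(z-\tilde x)\,dt,$$

with $w_iy_i\ge0$ for all $i$. By Lemma 2.4 and $\|F'(\cdot)-M\|\le1$, we have $g=\Pi g$ and $\|g\|\le\|\Pi(z-\tilde x)\|$. Lemmas 2.3 and 5.1 therefore give $\|z'-z\|\le\rho/10$. By Theorem 4.2,

$$\|x^+-z\|\le\tfrac18\|x-z'\|+\|z'-z\|\le\big(\tfrac{11}{80}+\tfrac1{10}\big)\rho\le\tfrac14\rho. \qquad\square$$

The complete method takes its longest proximal step first and then shortens the steps geometrically.

**Theorem 5.3.** *Let $F$ satisfy the principal gap condition, let $G$ be separable and maximal monotone, and let $\Omega^*\ne\emptyset$. Given $0<\varepsilon\le\frac12$, put $\ell=\lceil\log_2(2/\varepsilon)\rceil$. For $j=0,\dots,\ell-1$, obtain $x^{j+1}$ from $x^j$ by the prediction-correction step with $\nu_j=4^{j-\ell}/N$. Then*

$$\|e(x^\ell)\|\le\varepsilon\,\mathrm{dist}(x^0,\Omega^*).$$

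*The number of operations is $O(\kappa^2\log(1/\varepsilon)\log(\kappa/\varepsilon))$. If $F$ is affine with a bisymmetric matrix, it is $O(\kappa\log(1/\varepsilon)\log(\kappa/\varepsilon))$. The implied constants are absolute.*

*Proof.* Let $z^j=z(x^j,\nu_j)$ and $\rho_j=\|x^j-z^j\|$. By (2.3) with $w\in\Omega^*$ and $r=0$, we have $\rho_0\le\mathrm{dist}(x^0,\Omega^*)$.

The set $F(z^j)+G(z^j)$ contains a vector of norm $\nu_j\rho_j$, and $\|x^{j+1}-z^j\|\le\rho_j/4$ by Lemma 5.2. Applying (2.3) with $w=z^j$, we get

$$\rho_{j+1}\le\frac{\rho_j}4+\frac{\nu_j}{\nu_{j+1}}\rho_j=\frac{\rho_j}2,\qquad j<\ell-1,$$

and

$$\|e(x^\ell)\|\le\big(\tfrac58+\nu_{\ell-1}\big)\rho_{\ell-1}\le2^{1-\ell}\rho_0\le\varepsilon\rho_0 .$$

The corrections take $\sum_j\lceil N\ln(1/\nu_j)\rceil=O(N\ell(\ell+\ln N))$ iterations. The predictions, when present, take $m\ell=O(\kappa^2\ell\log(2\kappa))$ iterations. Each iteration uses a bounded number of operations. □

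## 6 Relations to Some Existing Methods

In this section and the next we drop the normalization $L=1/2$.

### 6.1 Comparison with Circuit Imbalance Bounds

For a linear program with constraint matrix $A\in\Re^{m\times n}$, the matrix $M$ is bisymmetric with $S=0$. The nonzero singular values of its principal submatrices are those of the submatrices of $A$.

Let $\bar\kappa$ be the circuit imbalance measure of $\ker(A,-\mathrm{Id})$ used in [7]. The entries of the inverse of a nonsingular submatrix of $A$ are ratios of entries of elementary vectors of this space, so they are at most $\bar\kappa$ in absolute value. Hence one may take $\kappa\le m\|A\|\bar\kappa$. The bound of [7], for its own accuracy criterion, is $n^{3/2}m^2\|A\|_1^2\bar\kappa^3$ times a cubed logarithm. Thus the extension to variational inequalities does not require a worse dependence on the matrix.

### 6.2 Lower Bounds for Methods of Span Type

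Let $F(u)=Mu+q$, let $G$ be linear, and let $x^0=0$. Put $V_0=\mathrm{span}\{q\}$. In a method of *span type*, the $k$-th operation applies $M$, $M^T$ or some $P_\beta$ to a vector of $V_{k-1}$, and $V_k$ is spanned by $V_{k-1}$ and the result. All choices may be adaptive. The discrete methods in [10, Section 6] and the method of Theorem 5.3 have this form.

Part (a) of the next theorem uses the link between Lyapunov equations and low-rank approximation, for which see [3]. Part (b) is the classical Chebyshev argument, cf. [14].

**Theorem 6.1.** *Let $k\ge1$. There are affine problems with a bisymmetric matrix, $L=1$ and a unique solution $u^*\neq0$ for which every method of span type and every $u\in V_k$ satisfy the following bounds.*

*(a) With $\kappa=1$ and a linear diagonal $G$,*

$$\|e(u)\|\ge\frac{\exp(-2\pi\sqrt{k+2})}{4\sqrt{k+2}}\,\|u^*\|.$$

*(b) With any prescribed $\kappa>1$ and $G=0$,*

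$$\|e(u)\|\ge\frac1{2\kappa}\Big(\frac{\kappa-1}{\kappa+1}\Big)^{\lceil k/2\rceil}\|u^*\|.$$

*Proof.* (a) Put $d=k+2$ and $h=\pi/\sqrt d$. For $i=1,\dots,d$ let $\alpha_i=e^{-(i-1)h}$ and $s_i=\sqrt{\alpha_i}$, and let $D=\mathrm{diag}(\alpha_i)$. The unknown is a pair $u=(X,Y)$ of $d\times d$ matrices with the Frobenius norm, and

$$F(X,Y)=(Y-ss^T,\,-X),\qquad G(X,Y)=(DX,\,YD^{-1}).$$

The matrix of $F$ is a direct sum of plane rotations by a right angle, so $L=\kappa=1$. The solution satisfies $Y^*=X^*D$ and $DX^*+X^*D=ss^T$. Thus

$$X^*_{ij}=\frac1{2\cosh((i-j)h/2)},\qquad\|u^*\|\le d .$$

By Poisson summation, the symbol of this Toeplitz matrix is

$$\frac\pi h\sum_{l\in\mathbb Z}\mathrm{sech}\frac{\pi(t+2\pi l)}h\ge\frac\pi h\,e^{-\pi^2/h},\qquad|t|\le\pi .$$

Hence the least eigenvalue of $X^*$ is at least $\sqrt d\,e^{-\pi\sqrt d}$.

Suppose that resolvents with parameters $\beta_1,\dots,\beta_l$ have been used so far. By induction, all columns of all matrices generated lie in the space

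$$\Big\{\psi(D)\prod_{i=1}^l(\mathrm{Id}+\beta_iD)^{-1}s:\ \psi\text{ a polynomial of degree at most }l\Big\}.$$

Indeed, $M$ and $M^T$ only exchange the two matrices up to sign, while $P_\beta$ multiplies $X$ on the left by $(\mathrm{Id}+\beta D)^{-1}$ and multiplies $Y$ on the right. Therefore $\mathrm{rank}\,X\le k+1<d$ for $u\in V_k$, and $\|u-u^*\|\ge\sqrt d\,e^{-\pi\sqrt d}$.

Finally, $\tilde u=u-e(u)$ satisfies $F(\tilde u)+G(\tilde u)=2e(u)-Me(u)$. The operator $F+G$ is strongly monotone with modulus $\alpha_d\ge e^{-\pi\sqrt d}$. Hence $\|u-u^*\|\le4e^{\pi\sqrt d}\|e(u)\|$, and (a) follows.

(b) Put $d=\lceil k/2\rceil$. Let $t_0,\dots,t_d$ be the extremal points of the Chebyshev polynomial of degree $d$ on $[\kappa^{-2},1]$. Let $\gamma_j$ be the value at $0$ of the $j$-th Lagrange polynomial for these nodes. The $\gamma_j$ alternate in sign, so $\tau=\sum_j|\gamma_j|$ is the absolute value of the Chebyshev polynomial at $0$. Thus $\tau\le((\kappa+1)/(\kappa-1))^d$.

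Let $M$ be the direct sum of the blocks $\sqrt{t_j}\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$, and let the $j$-th block of $q$ have squared norm $|\gamma_j|$. For $u\in V_k$ we have $F(u)=\psi(M)q$, where $\psi(0)=1$ and $\deg\psi\le k+1$. The polynomial $\psi_0(t)=\mathrm{Re}\,\psi(\mathrm i\sqrt t)$ has degree at most $d$. Therefore

$$1=\Big(\sum_j\gamma_j\psi_0(t_j)\Big)^2\le\tau\sum_j|\gamma_j|\psi_0(t_j)^2\le\tau\|F(u)\|^2 .$$

Since $\|u^*\|\le\kappa\sqrt\tau$ and $e(u)=F(u)/2$, (b) follows. □

As $\varepsilon\to0$, part (a) forces $\Omega(\log^2(1/\varepsilon))$ operations. For $\kappa\ge2$, part (b) forces $\Omega(\kappa\log(1/(\kappa\varepsilon)))$ operations. The two bounds come from different examples, and we do not claim that their product is necessary.

## 7 Applications for Structured Variational Inequalities

Consider the structured problem of [10, Section 7]. It is the variational inequality for the mapping $(f(x),g(y))$ on the set

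$$\{(x,y):\ x\in\mathcal X,\ y\in\mathcal Y,\ Ax+By=b\}.$$

Let $\mathcal X$ and $\mathcal Y$ be boxes, and write $\xi=(x,y)$ and $C=(A,B)\neq0$. We suppose that

$$(f(x),g(y))=E^Th(E\xi)+g_0(\xi). \tag{7.1}$$

Here $E$ is any matrix. The mapping $h$ is continuously differentiable, $\Lambda$-Lipschitz and strongly monotone with modulus $\alpha>0$. The $i$-th component of $g_0$ is any continuous nondecreasing function of $\xi_i\in\Re$. Mappings of the form $E^Th(E\xi)$ with a nonsymmetric $h'$ arise in traffic assignment [5].

With a multiplier $\lambda$, the problem takes the form (1.2), where

$$F(\xi,\lambda)=\begin{pmatrix}E^Th(E\xi)-C^T\lambda\\C\xi-b\end{pmatrix},\qquad G(\xi,\lambda)=\big(g_0(\xi)+N_{\mathcal X\times\mathcal Y}(\xi)\big)\times\{0\} \tag{7.2}$$

and $N_{\mathcal X\times\mathcal Y}$ is the normal cone mapping. Let $\sigma_0$ be the least nonzero singular value among all submatrices of $\binom CE$.

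**Lemma 7.1.** *The mapping $F$ in (7.2) satisfies the principal gap condition with*

$$L=\|C\|+\Lambda\|E\|^2,\qquad\frac L\kappa=\min\Big\{\frac{\sigma_0}2,\ \frac{\alpha\sigma_0^2}{4(1+\Lambda\|E\|)^2}\Big\}.$$

*Proof.* Every Jacobian has the form $M=K+\hat E^TH\hat E$, where $K=\left(\begin{smallmatrix}0&-C^T\\C&0\end{smallmatrix}\right)$, $\hat E=(E,0)$ and $H$ is a Jacobian of $h$. Thus $\|M\|\le L$ and $w^TMw\ge\alpha\|\hat Ew\|^2$.

It follows that $\ker M_{II}$ is the kernel of the map $w\mapsto((Kw)_I,\hat Ew)$ on $\Re^I$. Up to signs and permutations, this map is the direct sum of a submatrix of $\binom CE$ and the transpose of a submatrix of $C$.

Let $w\in\Re^I$ be a unit vector orthogonal to the kernel, and put $s=\|(Mw)_I\|$. Then $\alpha\|\hat Ew\|^2\le s$, and

$$\sigma_0\le\|(Kw)_I\|+\|\hat Ew\|\le s+(1+\Lambda\|E\|)\sqrt{s/\alpha}.$$

One of the last two terms is at least $\sigma_0/2$, which gives $s\ge L/\kappa$. □

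Whenever the structured problem has a solution, a multiplier exists because its feasible set is polyhedral. Theorem 5.3 then gives the bound (1.3), with $\kappa$ independent of $b$, of the boxes and of $g_0$. In particular, $g_0$ need not be Lipschitz or strictly increasing, and no error bound is assumed.

If $\binom CE$ is totally unimodular, the inverse of each nonsingular submatrix has entries $0,\pm1$, so $\sigma_0\ge1/n$. This holds when $C$ is the node-arc incidence matrix of a network and $E$ selects some of the arcs. Such a single-commodity network equilibrium problem may have capacities, arbitrary continuous nondecreasing arc costs, and a nonsymmetric interaction $h$ among the selected arcs. Its number of operations is polynomial in $n$, $\Lambda$, $1/\alpha$ and $\log(1/\varepsilon)$.

## 8 Conclusion

Under the principal gap condition, a solvable monotone problem with a separable term can be solved by first-order operations whose number depends only on $\kappa$ and $\varepsilon$, and only polylogarithmically on $\varepsilon$. The proof has three parts: an error bound for twin pairs, an iteration which gives the iterate and its test vector reciprocal step sizes, and the fact that $F$ is affine along all principal kernels.

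Two questions are left open. For methods of span type, the exponent $1$ of $\kappa$ is optimal for bisymmetric affine problems, but in general we only know that the best exponent lies between $1$ and $2$. Also, our example which forces $\log^2(1/\varepsilon)$ uses a linear diagonal $G$, so it does not decide whether one logarithm suffices for boxes.
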